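# RECOGNIZING COMPACT PLANE SETS UP TO RIGID MOTION

Claude

*Autonomous unpublished manuscript*

## CONTENTS

Introduction
I. Basic Concepts
II. Examples
III. Rotation About a Fixed Center
IV. Geometric Transformations

## INTRODUCTION

Brooks and Ginsparg (*Differential Perceptrons*, MIT AI Memo 275, 1973) showed that a figure with piecewise smooth boundary is determined up to translation by its 3-point spectrum. For a finite group $R$ of rotations they used $|R|+2$ points, and they conjectured that three points suffice for the group of all rotations. We show that the conjecture is false, but that eight points do suffice, with no condition on the boundary. **Every compact plane set is determined, up to a rigid motion and a set of area zero, by its 8-point spectrum.** Congruence of figures is therefore computed by a differential perceptron of order 16 with bounded coefficients. For finite sets of points we need only seven points. We do not show that these numbers are optimal.

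The best published bound we know for finite plane sets is 18, due to Pebody, Radcliffe and Scott (*SIAM J. Discrete Math.* 16, 2003). We know of no earlier bound for all compact sets. Balanov, Bendory and Edidin (arXiv:2512.07405) recover the rotational moments of a function on a disc from its rigid motion correlations by sending two points to opposite ends of a diameter. Our Lemma 4 extends that device to arbitrary supports. The remaining problem is one on circles. Grünbaum and Moore (*Acta Cryst.* A51, 1995) proved that six points determine a rational valued function on a finite cyclic group. A compact set, however, may meet a circle in a Cantor set of positive length, so no finite group is present at the outset. Our main task is to produce one.

## I. BASIC CONCEPTS

The plane is $\mathbb C$, the circle is $\mathbb T=\mathbb R/\mathbb Z$, and $e(\theta)=e^{2\pi i\theta}$. The sets $A$ and $B$ are always bounded and measurable, and we ignore sets of area zero.

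Let $R$ be a closed subgroup of $O(2)$ with its Haar probability measure. Let $G$ be the group of motions $\sigma(z)=\rho z+t$ with $\rho\in R$, and put $d\sigma=d\rho\,dt$. Unless we say otherwise, $R$ is the group of all rotations. The *$k$-point spectrum* and the *centered spectrum* of $A$ are

$$V_k^A(z_1,\dots,z_k)=\int_G\prod_i 1_A(\sigma z_i)\,d\sigma,\qquad W_k^A(z_1,\dots,z_k)=\int_R\prod_i 1_A(\rho z_i)\,d\rho .$$

By integrating out variables, each determines the area of $A$ and the corresponding spectra with fewer points. Also $V_k^A$ is the integral of $W_k^A$ over simultaneous translations of the $z_i$.

Put $f_r(\theta)=1_A(re(\theta))$ and $a_n(r)=\hat f_r(n)$, and regard $a_n$ as an element of $L^2(0,\infty)$. Define $g_r$ and $b_n$ likewise for $B$. Expansion in Fourier series shows that $W_k^A=W_k^B$ if and only if

$$a_{n_1}\otimes\dots\otimes a_{n_k}=b_{n_1}\otimes\dots\otimes b_{n_k}\quad\text{whenever } n_1+\dots+n_k=0. \tag{1}$$

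Let $\Lambda=\{n\ne0:a_n\neq0\}$. If $W_2^A=W_2^B$, then $b_n=0$ outside $\Lambda\cup\{0\}$, and on that set

$$b_n=u(n)a_n,\qquad |u(n)|=1,\quad u(0)=1,\quad u(-n)=\overline{u(n)}.$$

Rotating $B$ multiplies $u$ by a character of $\mathbb Z$.

Call $\alpha\in\mathbb T^d$, $d\ge1$, *independent* if $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. Let $K$ be the Bohr compactification of $\mathbb Z$. The map $n\mapsto(n\bmod N,n\alpha)$ extends to a continuous homomorphism $\pi$ of $K$ onto $\mathbb Z_N\times\mathbb T^d$. The sets

$$U(N,\alpha,\delta)=\{h\in K:\pi(h)=(0,\xi),\ |\xi|<\delta\}$$

form a base of neighborhoods of $0$.

A set of integers is *thin* if it has density zero. The integers in a nonempty open subset of $K$ have positive lower density. Hence a continuous function on an open subset of $K$ vanishes if it tends to zero along the integers in that subset outside a thin set.

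## II. EXAMPLES

**Example 1: three points are not enough.** Let $E=[0,\frac16]+\frac12\mathbb Z$ and $E'=[0,\frac16]+\frac13\mathbb Z$ in $\mathbb T$, and let

$$A_\varphi=\{re(\theta):1\le r\le2,\ \theta\in E\}\cup\{re(\theta):3\le r\le4,\ \theta\in E'+\varphi\}.$$

This union of five annular sectors is a figure in the sense of Brooks and Ginsparg. The nonzero frequencies of $E$ are even and prime to 3. Those of $E'$ are odd and divisible by 3. If both kinds occur among three frequencies, one kind occurs exactly once, and the sum is nonzero modulo 2 or modulo 3. By (1), $W_3$ is independent of $\varphi$, and hence so is $V_3$.

A rigid motion taking $A_0$ to $A_{1/12}$ would fix their common centroid, the origin. Its angle would lie in both $\frac12\mathbb Z$ and $\frac1{12}+\frac13\mathbb Z$, which is impossible. Reflections do not help, since $A_0$ has a line of symmetry. For related examples on cyclic groups see Grünbaum and Moore, and Keleti and Kolountzakis (arXiv:math/0603415).

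**Example 2: shades of gray.** Fix $k\ge2$. Replace $1_A$ by the function equal to $2+\cos2\pi\theta+\cos2\pi(k\theta+\varphi)$ on an annulus and to zero elsewhere. A frequency $k$ not cancelled by $-k$ needs $k$ further terms to cancel it. So $V_k$ is independent of $\varphi$, although distinct $\varphi\in\mathbb T$ give functions that differ by no rigid motion. Grünbaum and Moore noted this phenomenon on cyclic groups. It shows that our proof must use the arithmetic of the values 0 and 1.

## III. ROTATION ABOUT A FIXED CENTER

In this section $A$ is compact or open and has positive area, and $W_2^A=W_2^B$.

**Proposition.** *Suppose that $D\subset\mathbb Z$ contains $0$ and all but a thin set of the integers in some neighborhood of $0$ in $K$. Suppose also:*

(H) *For each $h\in D$, the product $u(n_1)u(n_2)u(n_3)u(n_4)$ is the same for all representations $h=n_1+\dots+n_4$ with $n_i\in\Lambda\cup\{0\}$.*

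*Then $B$ is a rotation of $A$ about the origin. In particular this conclusion holds if $W_6^A=W_6^B$.*

We need three lemmas. For $x\in\mathbb Z_N$ let $\Lambda(x)=\{n\in\Lambda:n\equiv x \bmod N\}$. If this class is nonempty, fix $n_0$ in it. Choose $r$ such that $\hat f_r(n_0)\ne0$ and $\hat f_r$ vanishes outside $\Lambda\cup\{0\}$, and put

$$F(\theta)=\sum_{j\bmod N}e(-xj/N)\,f_r(\theta+j/N).$$

Then $\hat F$ is supported in $\Lambda(x)\cup\{0\}$ and $\hat F(n_0)\ne0$.

The first lemma is a classical use of Jensen's formula. It is the only place where the topology of $A$ enters.

**Lemma 1.** *Every nonempty class $\Lambda(x)$ has positive lower density.*

*Proof.* A closed or open subset of $\mathbb T$ has nowhere dense boundary. So $F$, a finite combination of translates of $f_r$, is constant on some arc. For small irrational $\varepsilon$, the function $F_1=F(\cdot+\varepsilon)-F$ vanishes on an arc. Its transform is supported in $\Lambda(x)$ and is nonzero at $n_0$.

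Since $F_1(\theta+1/N)=e(x/N)F_1(\theta)$, we may translate $F_1$ so that it vanishes near $\pm1/(2N)$. The entire function

$$J(z)=N\int_{-1/(2N)}^{1/(2N)}F_1(\theta)\,e(-(n_0+Nz)\theta)\,d\theta$$

satisfies $J(j)=\hat F_1(n_0+Nj)$ for integers $j$. Moreover $|J(z)|\le Ce^{\pi s|\operatorname{Im}z|}$ for some $s<1$.

By Jensen's formula, the sum of $\log(X/|z|)$ over the zeros of $J$ with $|z|<X$ is at most $2sX+O(1)$. The same sum over all nonzero integers in $(-X,X)$ is $2X+O(\log X)$. Thus the $j\ne0$ with $n_0+Nj\in\Lambda$ contribute at least $2(1-s)X-O(\log X)$.

Those with $|j|\le\eta X$ contribute at most $2\eta(1+\log(1/\eta))X$, and each of the others contributes at most $\log(1/\eta)$. A small fixed $\eta$ gives the lemma. ∎

The second lemma is related to the Szegő–Helson theorem that a finitely valued sequence with a spectral gap is periodic. See Borichev, Sodin and Weiss (arXiv:1701.03407) and, in several dimensions, Lachièze-Rey (arXiv:2512.10686). The construction of small integer polynomials goes back to Hilbert and Fekete. The dilation argument at the end is that of Tijdeman and of Kari and Szabados.

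**Lemma 2.** *If $\Lambda(x)$ is nonempty and $\alpha$ is independent, then $\{n\alpha:n\in\Lambda(x)\}$ is dense in $\mathbb T^d$.*

*Proof.* Suppose this set misses a nonempty open set $\Omega$. We may assume $0\notin\Omega$. For an absolutely convergent series $P(\xi)=\sum_jP_je(j\cdot\xi)$ on $\mathbb T^d$, put

$$PF=\sum_jP_jF(\cdot+j\cdot\alpha).$$

Its $n$th Fourier coefficient is $P(n\alpha)\hat F(n)$. Hence $PF=0$ whenever $P$ is supported in $\Omega$.

Let $E_L$ be the space of trigonometric polynomials with frequencies in $[-L,L]^d$, and let $\Delta=(2L+1)^d$ be its dimension. Fix a smooth $w$ supported in $\Omega$ and equal to 1 on a cube of side $1/q$, with $q$ an integer. If $T$ has frequencies in $q\mathbb Z^d\cap[-L/2,L/2]^d$, periodicity gives $\|T\|_2\le q^{d/2}\|wT\|_2$. Truncating $wT$ to $E_L$ discards coefficients whose absolute sum is at most

$$\sqrt\Delta\,\|T\|_2\sum_{|j|_\infty>L/2}|\hat w(j)|.$$

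For large $L$ these truncations therefore form a subspace $Y\subset E_L$ of dimension at least $\kappa\Delta$, with $\kappa>0$ fixed, on which

$$\|PF\|_\infty\le\varepsilon_L\|P\|_2 .$$

Here $\varepsilon_L>0$ tends to zero faster than every power of $L$.

The function $F$ takes finitely many values, all in $\mathcal O=\mathbb Z[e(1/(4N))]$. Let $H$ bound the moduli of all their conjugates. Choose one embedding of $\mathcal O$ from each complex conjugate pair, beginning with the identity, and let $s$ be their number. The polynomials in $E_L$ with coefficients in $\mathcal O$ then form a lattice in $E_L^s$ of covolume $C^\Delta$, with $C$ fixed.

Consider the convex symmetric set of tuples $(P'+P'',P^{(2)},\dots,P^{(s)})$ with $P'\in Y$, $P''\perp Y$, and

$$\|P'\|_2\le\frac1{3\varepsilon_L},\qquad \|P''\|_2,\ \|P^{(i)}\|_2\le\frac1{3H\sqrt\Delta}.$$

Inscribing cubes in these balls shows that its volume is at least $\varepsilon_L^{-2\kappa\Delta}L^{-O(\Delta)}$. For large $L$, Minkowski's convex body theorem gives a nonzero lattice point $P$ in it. At almost every $\theta$, the algebraic integer $PF(\theta)$ has all its conjugates of modulus at most $2/3$. Hence $PF=0$.

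The product $Q$ of the Galois conjugates of $P$, taken coefficientwise, is nonzero, has integer coefficients, and satisfies $QF=0$. Write $Q_m(\xi)=Q(m\xi)$. For a prime $p$ we have $Q_p\equiv Q^p \pmod p$, so $Q_pF$ takes values in $p\mathcal O$ almost everywhere. Its values also lie in a finite set depending only on $F$ and the list of coefficients of $Q$. Thus $Q_pF=0$ for all $p$ greater than some $p_0$.

Each $Q_m$ has the same list of coefficients, so we may iterate. We get $Q_mF=0$ for every positive $m\equiv1\pmod{p_0!}$, and therefore $Q(mn_0\alpha)=0$. These points are dense by Kronecker's theorem, so $Q=0$, a contradiction. ∎

The third lemma is the finite step. It combines the Galois symmetry used by Grünbaum and Moore with reduction modulo 2 and 3.

**Lemma 3.** *Let $(\phi,\psi)$ range over a family of pairs of $\{0,1\}$-valued functions on $\mathbb Z_N$. Let $S$ be the union of $\{0\}$ and the supports of the $\hat\phi$. Let $c$ be a function of modulus one on $S$ with $c(0)=1$ and*

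$$c(x)c(y)=c(x')c(y')\quad\text{whenever }x+y=x'+y'.$$

*If every $\hat\psi$ equals $c\hat\phi$ on $S$ and vanishes off $S$, then a single translation carries every $\phi$ to its $\psi$.*

*Proof.* After passing to a common period we may assume that $S$ generates $\mathbb Z_N$. By Galois conjugation $S$ is invariant under multiplication by units. The formula $\chi(x-y)=c(x)/c(y)$ defines a function on $S-S$. Let $Z_p$ be the $p$-primary subgroup of $\mathbb Z_N$, and let $x_p$ be the component of $x$ in it. We use the following observation.

(∗) If $\Phi,\Phi':\mathbb Z_N\to\mathbb Z[e(1/N)]$ are congruent and not identically zero modulo a prime ideal above $p$, then some $x\in\operatorname{supp}\hat\Phi$ and $y\in\operatorname{supp}\hat\Phi'$ satisfy $x-y\in Z_p$.

Indeed, write $N=p^mL$ with $p\nmid L$. Projection onto the frequencies in a given class modulo $L$ is a convolution whose nonzero coefficients are roots of unity divided by $L$. It therefore preserves the congruence. The projections sum to the identity, so one of them is nonzero on both functions. This proves (∗).

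We claim that $\chi$ is a character on $2Z_p$ for each prime $p\mid N$. Choose $x\in S$ prime to $p$. Every element of $x+Z_p$ prime to $p$ is a unit multiple of $x$, and so lies in $S$. Given $k,l\in2Z_p$, we can choose $y\in x+Z_p$ with $y$, $y+k$, $y+k+l$ all prime to $p$, unless $p=3$ and $k\equiv l\not\equiv0\pmod3$. This shows that $2Z_p\subset S-S$, and that $\chi(k+l)=\chi(k)\chi(l)$ outside the exceptional case.

For that case it suffices to find one generator $z$ of $Z_3$ with $\chi(2z)=\chi(z)^2$, since $k$ and $l$ both lie in $z+3Z_3$ or both lie in $-z+3Z_3$. Choose $\phi$ with a frequency congruent to 1 modulo 3, and put

$$\Phi=\sum_{j=0}^2e(-j/3)\,\phi(\cdot+jN/3),\qquad \Phi'=\sum_{j=0}^2\phi(\cdot+jN/3).$$

These are congruent modulo any prime above 3. At a point where $\Phi\ne0$, the value of $\Phi'$ is 1 or 2. So (∗) gives $x,y\in S$ with $x\equiv1$ and $y\equiv0\pmod3$, such that $z=x-y$ generates $Z_3$. The unit multiples $x-2x_3$ and $y-2y_3$ have difference $-z$. Hence

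$$\chi(z)^2=\chi(z)/\chi(-z)=\chi(2x_3)/\chi(2y_3)=\chi(2z),$$

where the last equality uses $2y_3\in3Z_3$. The claim follows.

These characters extend jointly to a character of $\mathbb Z_N$. After translating all the $\psi$, we may assume $\chi=1$ on every $2Z_p$. Changing one component at a time then shows that $c(tx)=c(x)$ for every unit $t$. In particular $c(x)=c(-x)=\overline{c(x)}$, so $c=\pm1$.

Suppose $c$ is not identically 1, so that some pair has $\phi\neq\psi$. Apply (∗) with $p=2$ to $\phi-\psi$ and $\phi+\psi$. We obtain $x,y\in S$ with $c(x)=-1$, $c(y)=1$ and $x-y\in Z_2$. Thus $N$ is even and $x-y$ generates $Z_2$. Multiplying by units, we see that $\chi=-1$ on every generator of $Z_2$.

Now translate all the $\psi$ by $N/2$. This multiplies $c(x)$ by $(-1)^x$. It leaves $\chi=1$ on each $2Z_p$ and makes $\chi=1$ on the generators of $Z_2$. By the preceding paragraph, the new $c$ is identically 1. ∎

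*Proof of the Proposition.* If $\Lambda$ is empty, then $A=B$. Otherwise we proceed in four steps.

1) *The ratios of $u$ are locally a character.* Since $0\in D$, the formula $\chi_0(n-m)=u(n)/u(m)$ defines a function on $\Lambda-\Lambda$. Choose a sequence of intervals $[-X,X]$, with $X\to\infty$, along which the averages in $m$ of $1_\Lambda(m+h)1_\Lambda(m)$ converge for every $h$. Call the limit $C(h)$. The autocorrelation of $u1_\Lambda$ along the same intervals is $C'=\chi_0C$, with both sides zero outside $\Lambda-\Lambda$.

Both $C$ and $C'$ are positive definite, so they are Fourier transforms of positive measures on $\mathbb T$. Let $\gamma$ and $\gamma'$ be the transforms of the atomic parts. They extend continuously to $K$. By Wiener's lemma, $C-\gamma$ and $C'-\gamma'$ tend to zero outside a thin set. Since $|C'|=C$, we have $|\gamma'|=\gamma$.

The atom at zero of the measure for $C$ is $\lim_{H\to\infty} H^{-2}\sum_{1\le h,h'\le H}C(h-h')$. By Cauchy–Schwarz it is at least the square of the lower density of $\Lambda$. So $\gamma(0)>0$ by Lemma 1.

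Choose an open neighborhood $U$ of $0$ in $K$ on which $\gamma>\gamma(0)/2$. There $\chi=\gamma'/\gamma$ is continuous and has modulus one, and $\chi(0)=1$. Outside a thin set, the integers $h\in U$ have $C(h)>0$ and so lie in $\Lambda-\Lambda$. Along these integers, again outside a thin set, $\chi_0(h)-\chi(h)$ tends to zero.

Shrink $U$ so that all but a thin set of its integers also lie in $D$. Choose an open $U'\ni0$ with $U'+U'\subset U$, and fix $h\in U'\cap(\Lambda-\Lambda)$. For integers $k\in U'$ outside a thin set, both $k$ and $h+k$ lie in $\Lambda-\Lambda$, and $h+k\in D$. Then (H) gives $\chi_0(h)\chi_0(k)=\chi_0(h+k)$. It follows that

$$\chi_0(h)\chi(k)=\chi(h+k)\quad\text{for all }k\in U'.$$

Taking $k=0$ gives $\chi_0(h)=\chi(h)$. Such $h$ are dense in $U'$, so $\chi(h+k)=\chi(h)\chi(k)$ for all $h,k\in U'$.

Choose $U(N,\alpha,\delta)\subset U'$ on which $|\chi-1|<1$. On $\ker\pi$ the function $\chi$ is a homomorphism with values in that range, so it is trivial there. Thus $\chi$ descends to a continuous local homomorphism on $\mathbb R^d$. After decreasing $\delta$, it has the form $e(\beta\cdot\xi)$ for some $\beta\in\mathbb R^d$. We have proved that

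$$u(n)/u(m)=e(\beta\cdot\xi) \tag{2}$$

whenever $n,m\in\Lambda$ are congruent modulo $N$ and $\xi\in\mathbb R^d$ is a representative of $(n-m)\alpha$ with $|\xi|<\delta$.

2) *After a rotation, $u$ is periodic on $\Lambda$.* Let $n,m\in\Lambda(x)$, and let $\xi$ be any representative of $(n-m)\alpha$. By Lemma 2 we can follow the corresponding segment from $m\alpha$ to $n\alpha$ by a chain in $\Lambda(x)$, with steps of length less than $\delta$ that add up to $\xi$. So (2) holds without the restriction on $|\xi|$.

Taking $n=m$ and $\xi\in\mathbb Z^d$ gives $\beta\in\mathbb Z^d$. With $\theta=\beta\cdot\alpha$, the function $u(n)e(-n\theta)$ is then constant on each class $\Lambda(x)$. Rotating $B$ preserves (H), so we may assume that

$$u(n)=c(n\bmod N)\qquad(n\in\Lambda).$$

3) *The relations hold modulo $N$.* Retain $N,\alpha,\delta$, and recall that $U(N,\alpha,\delta)\subset U$. Outside a thin set, each integer of $U(N,\alpha,\delta)$ lies in $D$ and is a difference of two congruent elements of $\Lambda$. For these integers the common product in (H) is 1.

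Let $\Lambda(x_1),\dots,\Lambda(x_m)$ be nonempty, where $2\le m\le4$ and $\sum x_i=0$ in $\mathbb Z_N$. Cover $\mathbb T^d$ by finitely many balls of radius $\delta/2$. By Lemma 1, the $n_1\in\Lambda(x_1)$ with $n_1\alpha$ in some one of these balls form a set that is not thin. Let $\xi$ be the center of that ball.

By Lemma 2, choose $n_i\in\Lambda(x_i)$ for $i\ge2$ so that $(n_2+\dots+n_m)\alpha$ is within $\delta/2$ of $-\xi$. As $n_1$ varies, the sums $n_1+\dots+n_m$ form a subset of $U(N,\alpha,\delta)$ that is not thin. One of them is therefore unexceptional, and

$$c(x_1)\cdots c(x_m)=1.$$

If $\Lambda(0)$ is nonempty, the cases $m=2,3$ give $c(0)=1$. Otherwise define $c(0)=1$. Thus $c$ satisfies the relations required in Lemma 3.

4) *Conclusion.* For almost every $(r,\theta)$, the functions $\phi(j)=f_r(\theta+j/N)$ and $\psi(j)=g_r(\theta+j/N)$ satisfy $\hat\psi=c\hat\phi$. Their transforms vanish at every $x\neq0$ for which $\Lambda(x)$ is empty. Lemma 3 gives one translation valid for all these pairs, so $B$ is a rotation of $A$.

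Finally, suppose $W_6^A=W_6^B$. By (1), condition (H) holds with $D=\Lambda-\Lambda$. The discussion of $C$ and $\gamma$ in step 1, which used only Lemma 1, shows that this $D$ is large enough. ∎

## IV. GEOMETRIC TRANSFORMATIONS

We now allow translations. For $A$ of positive area, let $K_A$ be its essential support, the set of points all of whose neighborhoods meet $A$ in positive area. The *circumcircle* of $A$ is the boundary of the smallest closed disc containing $K_A$, and the points of $K_A$ on it are *contact points*. The center lies in the convex hull of at most three contact points.

**Theorem.** *Let $A$ be a compact plane set or a bounded open one, and let $B$ be bounded and measurable. If $V_8^A=V_8^B$, then a rotation followed by a translation carries $A$ onto $B$, up to a set of area zero. If $A$ has positive area and at most countably many antipodal pairs of contact points, then $V_7^A=V_7^B$ suffices.*

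The case of area zero is immediate. Otherwise translate $A$ and $B$ so that both circumcircles are centered at the origin. The following lemma holds for every closed $R\subset O(2)$ and all bounded measurable $A,B$ so placed.

**Lemma 4.** *Suppose $V_k^A=V_k^B$ with $k\ge3$. Let $z_1,\dots,z_s$, with $s\le3$, be contact points of $A$ whose convex hull contains $0$. There are probability measures $\mu,\nu$ on $R$, with $\mu$ supported on*

$$Z=\{\rho\in R:\rho z_i\in K_A\text{ for all }i\},$$

*such that for $m\le k-s$ and all $w_j\in L^1(\mathbb C)$,*

$$\int\prod_{j=1}^m\langle w_j,1_A\circ\rho\rangle\,d\mu(\rho)=\int\prod_{j=1}^m\langle w_j,1_B\circ\rho\rangle\,d\nu(\rho). \tag{3}$$

*In particular $W_{k-s}^A=W_{k-s}^B$.*

*Proof.* Define

$$M_A^\varepsilon(\sigma)=\prod_{i=1}^s\operatorname{area}\{z:|z-z_i|<\varepsilon,\ \sigma z\in A\},$$

and define $M_B^\varepsilon$ with the same points $z_i$. By Fubini's theorem, equality of the spectra gives (3) with integrals over $G$ against $M_A^\varepsilon d\sigma$ and $M_B^\varepsilon d\sigma$. The case $m=0$ shows that these measures have equal mass. That mass is positive, since $M_A^\varepsilon$ is continuous and positive at the identity.

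If $M_B^\varepsilon(\sigma)>0$, each $\sigma z_i$ is within $\varepsilon$ of $K_B$. Such motions stay in a compact set as $\varepsilon\to0$, and any limit $z\mapsto\rho z+t$ takes every $z_i$ into $K_B$. Write $0=\sum\lambda_iz_i$ as a convex combination. The circumradii then satisfy

$$r_B^2\ge\sum\lambda_i|\rho z_i+t|^2=r_A^2+|t|^2.$$

Interchanging $A$ and $B$, with contact points of $B$, gives $r_A=r_B$. Hence $t=0$. The same reasoning applies to $M_A^\varepsilon$.

Normalize the two measures and take weak limits along a common sequence. The integrands are continuous, so (3) follows. For the last assertion, apply one element of $R$ to all the $w_j$ and average over that element. This replaces $\mu$ and $\nu$ by Haar measure. ∎

*Proof of the Theorem.* If $A$ has an antipodal pair of contact points, take $s=2$. Then $V_8^A=V_8^B$ gives $W_6^A=W_6^B$, and the Proposition applies. It remains to prove the assertion about $V_7$, which includes the case of no antipodal pair.

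We first choose the $z_i$ so that $Z$ is countable. If there are antipodal pairs and only countably many, any one of them will do.

If there are none, choose two contact points at the greatest angular distance. Rotate so that their angles are $\pm\tau$, where $0<2\tau<\frac12$. Since the convex hull of the contact points contains $0$, some contact point has angle outside $[-\tau,\tau]$. By maximality its angle lies in $[\frac12-\tau,\frac12+\tau]$. These three points have $0$ in their convex hull.

Two elements of $Z$ cannot differ by an angle $\eta$ with $0<\eta<\frac12-2\tau$, since that would give contact points at angular distance $2\tau+\eta$. So $Z$ is finite in this case.

Apply Lemma 4 with $k=7$. It gives $W_4^A=W_4^B$, so $u$ is defined. In (3), take $w_j$ to be a radial function times $e(-n_j\theta)$. With $h=n_1+\dots+n_4$ and $\hat\mu(h)=\int e(h\theta)\,d\mu$, we obtain

$$\hat\mu(h)\,a_{n_1}\otimes\dots\otimes a_{n_4}=\hat\nu(h)\,b_{n_1}\otimes\dots\otimes b_{n_4}.$$

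Let $D=\{h:\hat\mu(h)\ne0\}$. If $h\in D$ and all $n_i\in\Lambda\cup\{0\}$, then $\hat\nu(h)\ne0$ and $\prod u(n_i)=\hat\mu(h)/\hat\nu(h)$. This is (H).

Since $\mu$ is purely atomic, $\hat\mu$ extends continuously to $K$, and $\hat\mu(0)=1$. So $D$ contains all the integers in a neighborhood of $0$, and the Proposition completes the proof. ∎

We record three consequences.

**Corollary 1.** *A finite plane set is determined up to rigid motion by the multiset of its subsets of at most seven points, each given up to rigid motion.*

*Proof.* Given two sets with the same data, we may assume that they have at least two points. Replace all points by closed discs of one radius, small enough that the discs of each set are disjoint. The 7-point spectrum of such a union is a sum over 7-tuples of centers, and each term depends only on the congruence class of the tuple. So the two unions have equal spectra. Each has finitely many contact points. By the Theorem they are congruent, and hence so are their sets of centers. ∎

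**Corollary 2.** *For every finite rotation group $R$, a bounded measurable set is determined up to $G$ and area zero by its 7-point spectrum for $G$.*

*Proof.* Let $N=|R|$. After centering, Lemma 4 gives $W_4^A=W_4^B$. Let $a_x(z)$ and $b_x(z)$ be the Fourier coefficients of $j\mapsto1_A(e(j/N)z)$ and $j\mapsto1_B(e(j/N)z)$ on $\mathbb Z_N$. Then (1) holds for at most four factors, with sums taken modulo $N$. Thus $b_x=c(x)a_x$, where $c$ satisfies the relations of Lemma 3. Apply that lemma to these pairs of functions for almost all $z$. ∎

**Corollary 3.** *For $R=O(2)$, a compact set is determined among bounded measurable sets, up to isometry and area zero, by its 15-point spectrum.*

*Proof.* After centering, Lemma 4 gives equality of the centered $O(2)$ spectra through 12 points. Let $X$ and $X^*$ be the centered 6-point rotation spectra of $A$ and of its mirror image. Define $Y$ and $Y^*$ likewise for $B$. Then $X+X^*=Y+Y^*$. Averaging the 12-point identity over rotations of its last six variables gives

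$$X\otimes X+X^*\otimes X^*=Y\otimes Y+Y^*\otimes Y^*.$$

Hence $(X-X^*)^{\otimes2}=(Y-Y^*)^{\otimes2}$, so $Y=X$ or $Y=X^*$. Apply the Proposition to $A$ or to its mirror image. ∎

Now let $A$ and $B$ be figures lying in the two halves of a retina. For a configuration $C=(0,z_2,\dots,z_8)$, the number $V_8^A(C)$ is an integral of predicates of index 8, each testing whether a moved copy of $C$ lies in the figure. The boundary of a figure has area zero, so it does not matter whether the predicates test for points or for interior points. Figures that agree up to area zero are equal, since each is the closure of its interior. The Theorem therefore gives

$$\Psi_{\text{rotation}}=\left\lceil\ \int\big(V_8^A(C)-V_8^B(C)\big)^2\,dC\le0\ \right\rceil .$$

Expanding the square, as Brooks and Ginsparg do, yields a differential perceptron of order 16 with coefficients $1,-2,1$. For a finite rotation group, Corollary 2 gives order 14, which improves their $2(|R|+2)$ when $|R|\ge6$.

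By Example 1 and the Theorem, the least number of points that determines every compact plane set lies between 4 and 8. We have not found its exact value, nor decided whether a fixed number serves for all bounded measurable sets under the full rotation group.
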